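# Efficient Recovery of Multiple Classes from Pairs Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings are often trained on pairs of samples that are only believed to share a class. For two linearly separable classes, such pairs are known to suffice for polynomial-time learning under every distribution. For three or more classes, no such guarantee was known, even with clean pairs. In this paper, we give one for every fixed number of classes $K$, under any unknown invertible label noise. For balanced classes in dimension $d$, the running time is $K^{O(K)}$ times a fixed polynomial. The result extends to classes separated by any family that is learnable from statistical queries. With a margin, the time is quasi-polynomial in all parameters, including $K$. The algorithm alternates between minimizing an unhinged pair loss and mining new features. We also show that the guarantee fails for statistical query algorithms when the two members of a pair come from different views.

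## 1. Introduction

Contrastive and triplet losses never use the name of a class. They only need to be told which samples belong together, and this information can be mined from video tracks, search results or other noisy sources. The resulting embedding is then expected to reveal the classes. Existing guarantees for this step, when there are several classes, assume good features or the solution of a non-convex problem. We therefore ask:

*Given only pairs with unreliable same-class information, can $K$ linearly separable classes be recovered in polynomial time under every data distribution?*

For $K=2$, the answer is given by co-training [4, 5]. To our knowledge, the question has been open for every $K\ge3$. Bao et al. [9], whose analysis of pairwise supervision is binary, note that the multi-class extensions lack a theoretical grounding. The usual reductions to two classes do not apply. Learning one class against another needs labels to select those two classes. Learning one class against the rest means learning an intersection of $K-1$ halfspaces.

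We answer the question positively for every fixed $K$. Let $\pi$ be a lower bound on the class probabilities, $\epsilon$ the target error, and $\sigma$ a lower bound on the squared least singular value of the unknown noise matrix. We prove that:

- Classes that are pairwise separated by halfspaces in $\mathbb R^d$ can be recovered in time $\pi^{-O(K)}\,\mathrm{poly}(d,1/\epsilon,1/\sigma)$. No margin is needed. Halfspaces can be replaced by any family that is efficiently learnable from statistical queries (Proposition 5).
- With margin $\gamma$, time $N^{O(\log N)}$ suffices for every $K$, where $N=d/(\gamma\epsilon\sigma\pi)$ (Proposition 7).
- If the two members of a pair are different views, no statistical query algorithm achieves time $f(K)\,\mathrm{poly}(d)$ for any function $f$ (Proposition 8).

For balanced classes, the first bound is polynomial up to $K=O(\log d/\log\log d)$. For uniform noise, it covers every rate $p<1-1/K$.

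The starting point is an idea of Le and Odobez [1]. They derive the noise on pairs from the noise on samples, and observe that it only reweights an unhinged pair loss, so that minimizers can be preserved. We use a version of this tolerance that holds over any set of features, however poor. Minimizing the noisy loss then amounts to a regression on the true labels, in coordinates that we do not know. The remaining work is to improve the features without knowing those coordinates.

## 2. Related work

The analysis in [1] follows that of symmetric and unhinged classification losses [2, 3]. It compares clean and noisy minimizers, and does not consider how to compute them.

The closest algorithmic results concern two classes. Blum and Mitchell [4] learn from conditionally independent views given a weak initial predictor. Balcan and Blum [5] remove that predictor for halfspaces, and we recall that an extension to statistical query learnable families is credited to Feldman. Blum and Mansour [6] weaken the independence assumption under margin and centering conditions. We claim nothing new for $K=2$.

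For more classes, practical methods are given in [7, 8], without running time guarantees. Pairs identify mixture components with disjoint supports [10], and there is a consistent estimator based on a non-convex density fit [11]. Tensor methods [12] need three views and linearly independent class means. Other analyses of contrastive learning and latent class recovery assume an optimization or learning oracle [13, 14, 15, 16]. With visible noisy labels, efficient algorithms invert the noise matrix, and some singular matrices are hard for statistical queries already at $K=3$ [17].

Several of our tools are borrowed. The fitting step is a regularized canonical correlation analysis, as in multi-view clustering [18]. The potential argument, with tests that depend on the current predictor, comes from multicalibration [19, 20]. Balancing two classes inside a cell comes from decision tree boosting [21]. Running a learner against uninformative answers is the standard statistical query argument [22, 23]. Alternating products of features with low-rank projections resembles the Gaussian mixture algorithm of Li and Liu [24]. Our contribution is to make these steps work with no labels and with separators only for pairs of classes.

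## 3. Preliminary

We first define the learning task and then describe the noisy pairs.

### 3.1. Separable classes

Samples $x$ follow an arbitrary distribution $D$. Each has a true label $y=y(x)\in\{1,\dots,K\}$, where $K\ge2$ and $\pi_i=\Pr[y=i]\ge\pi$. In particular $\pi\le1/K$. We write $1_i$ for the indicator of class $i$ and $e_y\in\mathbb R^K$ for the one-hot label.

**Definition 1.** The classes are *pairwise separated* by a family of sets $\mathcal C$ if, for every two classes, some member of $\mathcal C$ contains one and misses the other, up to null sets.

For example, the classes of $\arg\max_i (w_i\cdot x+b_i)$, with ties broken by index, are pairwise separated by halfspaces.

An algorithm *recovers the classes* if, with probability at least $1-\epsilon$, it outputs a classifier whose error against $y$ is at most $\epsilon$ after a permutation of the labels. Time bounds also cover the number of samples and the evaluation of the classifier. We count arithmetic operations and treat symmetric eigenvalue problems as polynomial-time primitives.

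The norm $\|\cdot\|$ is the Euclidean or operator norm. For a polynomial $q$, $\|q\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

### 3.2. Label noise

A sample of class $i$ receives the observed label $\hat y=u$ with probability $H_{iu}$, independently of everything else. The matrix $H$ is unknown and satisfies $HH^\top\succeq\sigma I$. Uniform noise of rate $p<1-1/K$ has $\sigma=(1-pK/(K-1))^2$.

The learner does not see $\hat y$. It receives independent triples $(x,x',t)$ of one of two kinds:

- *Labeled pairs:* $x,x'$ are independent draws from $D$, and $t=1[\hat y=\hat y']$.
- *Positive pairs:* $x\sim D$, $x'$ is a fresh draw conditioned on $\hat y'=\hat y$, and $t=1$.

### 3.3. From sample noise to pair statistics

For a bounded function $g$, let $m(g)=\mathbb E[g(x)e_y]$. Then $\mathbb E[g(x)1[\hat y=u]]=(H^\top m(g))_u$. Summing over the common observed label gives
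$$\mathbb E[t\,g(x)g'(x')]=m(g)^\top G\,m(g'),\qquad G\succeq\sigma I. \tag{1}$$
For labeled pairs, $G=HH^\top$. For positive pairs, $G=H\,\mathrm{diag}(1/\Pr[\hat y=u])\,H^\top\succeq HH^\top$.

We will only use Eq. (1) and the fact that $x\sim D$. The learner knows $K$, $\pi$ and $\sigma\le1$, but not $G$.

## 4. Unhinged pair loss under label noise

### 4.1. Embeddings and their implicit predictions

**Definition 2.** An *embedding* is a map $z$ into $\mathbb R^K$ with $\mathbb E[zz^\top]\preceq I$. Its *read-out*, *prediction* and *gap* are
$$L=\mathbb E[e_yz^\top],\qquad F(x)=Lz(x),\qquad \Gamma=1-\|L\|_F^2 .$$
A *feature* is a function $g$ with values in $[-1,1]$. Its *residual* is $\mathbb E[g\,(e_y-F)]\in\mathbb R^K$.

The learner can evaluate $z$. The quantities $L$, $F$, $\Gamma$ and the residuals appear only in the analysis.

**Proposition 1.** *Every embedding satisfies*
$$\|L\|\le1,\qquad LL^\top\succeq(\pi-\Gamma)I,\qquad \Pr[\|z\|\ge R]\le K/R^2, \tag{2}$$
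$$\mathbb E\|e_y-F\|^2\le\Gamma=\mathbb E[1-F_y]\le1. \tag{3}$$

*Proof.* For any vector $a$ and unit vector $b$, Cauchy–Schwarz gives $a^\top Lb=\mathbb E[a_y\,b\cdot z]\le(\sum_i\pi_ia_i^2)^{1/2}$. Hence $\mathrm{diag}(\pi_i)-LL^\top$ is positive semidefinite. Its trace is $\Gamma$, which gives the first two claims. The third is Markov's inequality. Eq. (3) follows from $\mathbb E F_y=\|L\|_F^2$ and $\mathbb E\|F\|^2\le\|L\|_F^2$. ∎

### 4.2. Tolerance to label noise

**Definition 3.** Let $\phi=(g_1,\dots,g_n)^\top$ be a list of $n\ge K$ features, and put
$$A=I+\mathbb E[\phi\phi^\top],\qquad B=\mathbb E[t\,\phi(x)\phi(x')^\top].$$
Let $\hat A\succeq I$ and $\hat B$ be their symmetrized empirical versions. The *fit* is $z=V\phi$, where $V\in\mathbb R^{K\times n}$ minimizes the empirical mean of the *unhinged pair loss* $-t\,z(x)\cdot z(x')$ subject to $V\hat AV^\top=I$. Explicitly, $V=U^\top\hat A^{-1/2}$, where the columns of $U$ are $K$ top orthonormal eigenvectors of $\hat A^{-1/2}\hat B\hat A^{-1/2}$.

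This loss is the inner product version of the positive-pair term in [1]. The constraint takes over the role of the negative pairs.

We compare the fit with ridge regression on the true labels:
$$J(W)=\mathbb E\|e_y-W\phi\|^2+\|W\|_F^2,\qquad \Phi=\min_WJ(W)\in[0,1].$$

**Proposition 2.** *Let $\tau\le1$ and $\xi=\sigma\tau^2/(16K)$. If $\|\hat A-A\|\le\xi$ and $\|\hat B-B\|\le\xi$, then:*

1. *The fit is an embedding, and $|\Gamma-\Phi|\le\tau^2/4$.*
2. *Appending a feature whose residual has norm above $\tau$ decreases $\Phi$ by at least $\tau^2/4$.*

*Proof.* Since $A-I\preceq\hat A$, we have $\mathbb E[zz^\top]\preceq I$. Since $A,\hat A\succeq I$, we also have $A\preceq(1+\xi)\hat A$ and $\hat A\preceq(1+\xi)A$.

Let $M=\mathbb E[e_y\phi^\top]$. Then $L=MV^\top$ and
$$J(W)=1-2\,\mathrm{tr}(WM^\top)+\mathrm{tr}(WAW^\top),\qquad \Phi=1-\mathrm{tr}(MA^{-1}M^\top).$$
The choice $W=LV$ has $W\phi=F$, and it gives
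$$\Phi\le J(LV)\le1-2\|L\|_F^2+(1+\xi)\|L\|_F^2\le\Gamma+\xi. \tag{4}$$

For the other direction, let $\tilde M=M\hat A^{-1/2}$, so that $L=\tilde MU$. By Eq. (1), the matrix $\hat A^{-1/2}\hat B\hat A^{-1/2}$ is within $\xi$ of $\tilde M^\top G\tilde M$, which has rank at most $K$. Its eigenvalues after the first $K$ are therefore at most $\xi$. Every unit vector $b$ orthogonal to the columns of $U$ thus satisfies
$$\sigma\|\tilde Mb\|^2\le b^\top\tilde M^\top G\tilde Mb\le2\xi.$$
The matrix $\tilde M(I-UU^\top)$ has rank at most $K$, so $\|\tilde M\|_F^2-\|L\|_F^2\le2K\xi/\sigma$. Moreover $\|\tilde M\|_F^2\ge(1-\Phi)/(1+\xi)\ge1-\Phi-\xi$. Hence $\Gamma\le\Phi+3K\xi/\sigma$. With Eq. (4), this proves the first claim and also $J(LV)\le\Phi+\tau^2/4$.

Now append a feature $g$ with residual $\rho$, and give it the coefficient vector $\rho/2$. The objective becomes
$$J(LV)-\|\rho\|^2+\tfrac14(1+\mathbb Eg^2)\|\rho\|^2\le J(LV)-\tfrac12\|\rho\|^2\le\Phi-\tau^2/4.\qquad∎$$

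Note that $\Phi$ does not depend on the noise. The noise only affects how many pairs the fit needs.

### 4.3. Unhinged pair loss and feature mining

**Definition 4.** A $(\delta,\tau)$*-mining scheme* takes an embedding and samples from $D$, and outputs a list of features. Whenever $\Gamma>\delta$, with probability at least $1/2$ some listed feature has a residual of norm above $\tau$. The *cost* of the scheme bounds its running time and the time to evaluate its list, given the values of $z$.

For the rest of the paper, we set
$$n_0=\lceil\pi^{-1}\ln(4K/\epsilon)\rceil,\qquad\delta=\epsilon\pi/(256\,n_0).$$

**Proposition 3.** *Given a $(\delta,\tau)$-mining scheme of cost $C$ with $\tau\le\delta$, the classes can be recovered in time $\mathrm{poly}(C,1/\tau,1/\sigma)$.*

*Proof.* Start with $K$ copies of the constant feature and run $\lfloor4/\tau^2\rfloor+1$ rounds. Each round computes the fit on fresh pairs, runs the mining scheme $O(\log(1/(\tau\epsilon)))$ times, and appends all the features it returns.

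The list has polynomial length, and its features can be evaluated in order of creation. By Hoeffding's inequality, polynomially many pairs give the accuracy required in Proposition 2. With probability at least $1-\epsilon/2$, every fit is accurate and mining succeeds in every round with $\Gamma>\delta$.

Each such round decreases $\Phi$ by at least $\tau^2/4$, so some round has $\Gamma\le\delta$. Appending features never increases $\Phi$. The last fit therefore has $\Gamma\le\delta+\tau^2/2\le2\delta$.

It remains to cluster this embedding. By Eq. (2), $\|L^{-1}\|^2\le2/\pi$, and the centers $c_i=L^{-1}e_i$ are at least $\sqrt2$ apart. By Eq. (3), $\mathbb E\|z-c_y\|^2\le4\delta/\pi$. Call $x$ *good* if $\|z(x)-c_y\|\le1/4$. A sample fails to be good with probability at most $64\delta/\pi=\epsilon/(4n_0)$. In the embedding, two good samples are within distance $1/2$ if they share a class, and more than $0.9$ apart otherwise.

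Draw $n_0$ anchors. With probability at least $1-\epsilon/2$, they are all good and cover all classes. Discard each anchor that lies within $1/2$ of an earlier one, which leaves one per class. Assigning each sample to its nearest anchor is then correct on all good samples. ∎

## 5. Separable classes under label noise

We now construct a mining scheme. The obstacle is that $F$ may have negative coordinates, so it cannot serve as a weight. We cannot clip it either, because $L$ is unknown. We therefore work inside small cubes of the embedding space.

### 5.1. Witnesses of separation

**Definition 5.** A *witness procedure* for $\mathcal C$, with tolerance $\alpha\le1$ and cost $T$, receives samples from an arbitrary distribution $\nu$. In time $T$, it outputs a list of features that can be evaluated in time $T$. For any fixed distributions $\nu_+,\nu_-$ with $\nu_+(S)=1$ and $\nu_-(S)=0$ for some $S\in\mathcal C$, with probability at least $1/2$ the list contains a *witness*. This is a feature $h$ with
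$$\max_\pm|\mathbb E_{\nu_\pm}h-\mathbb E_\nu h|>\alpha.$$

Recall that a statistical query (SQ) of tolerance $\tau_0$ returns the expectation of a $[-1,1]$-valued function of an example to within $\tau_0$ [22].

**Proposition 4.** *Witness procedures exist in the following cases.*

1. *If an SQ algorithm learns $\mathcal C$ under every distribution to error $1/4$ with probability $2/3$, in time $T_0$ and with tolerance $\tau_0\le1/2$, one can take $\alpha=\tau_0/2$ and $T=\mathrm{poly}(T_0,1/\tau_0)$. Here $T_0$ also bounds the evaluation of the queries and the hypothesis.*
2. *For halfspaces in $\mathbb R^d$, one can take $1/\alpha$ and $T$ polynomial in $d$.*

The proof uses standard arguments and is given in Section A.1.

### 5.2. Mining in cubes

Let $R$ be the least power of two with $R\ge4\sqrt K/\delta$. Divide $[-R,R)^K$ into $2^K$ half-open cubes of side $R$, and subdivide them dyadically. The *radius* of a cube is $\sqrt K/2$ times its side. Stop at the first level whose radius $r_{\min}$ is at most $\delta/(24K)$. There are $\ell=O(\log(K/\delta))$ levels.

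We identify a cube $Q$ with the event $z(x)\in Q$. We write $z_Q$ for its center and $u=2(z-z_Q)/\mathrm{side}(Q)\in[-1,1]^K$ for its local coordinates. For a large absolute constant $C_0$, set
$$\beta=\delta^2\pi^{C_0K}/\ell,\qquad \tau=\alpha\beta r_{\min}/16,\qquad n_1=\lceil\log_2(64/\alpha)\rceil.$$
A cube is *heavy* if $\Pr[Q]\ge\beta$, and *light* otherwise.

**Definition 6.** *Cube mining* draws $\mathrm{poly}(T,1/\beta)$ samples. In every cube $Q$ that receives enough of them, it makes $O(\log(K\ell/\beta))$ independent runs of the witness procedure on $D$ conditioned on $Q$. It outputs all features
$$1_Q\cdot h\cdot(\text{a monomial in }u\text{ of degree at most }n_1),$$
where $h$ is the constant $1$ or a feature returned by one of these runs.

**Proposition 5.** *Suppose the classes are pairwise separated by a family that has a witness procedure with tolerance $\alpha$ and cost $T$. Then they can be recovered in time*
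$$\pi^{-O(K)}\,\mathrm{poly}(T,1/\alpha,1/\epsilon,1/\sigma).$$

*Proof.* There are at most $2^{K+n_1}$ monomials, so both $1/\tau$ and the cost of cube mining are within the stated bound. By Proposition 3, it suffices to show that cube mining is a $(\delta,\tau)$-mining scheme.

For a heavy cube $Q$ of radius $r$, put $f=Lz_Q$ and $a_i=\Pr[y=i\mid Q]$. By Eq. (2), $\|F-f\|\le r$ on $Q$. Call class $i$ *active* in $Q$ if $a_i>0$ and $f_i>2r$. Then $F_i>0$ on $Q$, and we let $\nu_{Q,i}$ be the distribution whose density with respect to $D$ is proportional to $1_Q1_i/F_i$.

These distributions are determined by $z$ before any sampling. For distinct active classes, they are separated by a member of $\mathcal C$. There are at most $\ell/\beta$ heavy cubes. Hence, with probability at least $1/2$, every heavy cube is processed and its list contains a witness for every two of its active classes.

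Assume that this event holds and that all mined features have residuals of norm at most $\tau$. We will deduce $\Gamma\le\delta$.

**A heavy cube has at most one active class.** Let $i$ be active. On $Q$ we have $F_i=f_i(1-\lambda(u))$ for a linear form $\lambda$. The $i$th row of $L$ has $\ell_1$ norm at most $\sqrt K$, so $\|\lambda\|_1\le r/f_i\le1/2$. The polynomial $P=\sum_{k=0}^{n_1}\lambda^k$ therefore satisfies
$$\|P\|_1\le2,\qquad |P-f_i/F_i|\le2^{-n_1}\ \text{ on }Q.$$
The feature $1_Q$ gives $\|a-\mathbb E[F\mid Q]\|\le\tau/\beta\le r$, so
$$\|a-f\|\le2r. \tag{5}$$
In particular $a_i+\mathbb E[F_i\mid Q]\le4f_i$. For every $h$ listed for $Q$, replacing $f_i/F_i$ by $P$ gives
$$\begin{aligned}\Big|\mathbb E\Big[\frac{h\,1_i}{F_i}\,\Big|\,Q\Big]-\mathbb E[h\mid Q]\Big|&=\frac1{f_i}\Big|\mathbb E\Big[h\,\frac{f_i}{F_i}\,(1_i-F_i)\,\Big|\,Q\Big]\Big|\\&\le\frac{2\tau}{\beta f_i}+4\cdot2^{-n_1}\le\frac\alpha8.\end{aligned}$$
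Taking $h=1$ shows that $\mathbb E[1_i/F_i\mid Q]$ is within $\alpha/8$ of $1$. After normalization,
$$|\mathbb E_{\nu_{Q,i}}h-\mathbb E[h\mid Q]|\le\alpha/4$$
for every listed $h$. Two active classes would thus have no witness, contrary to our assumption.

**A heavy cube is nearly pure.** Eq. (5) holds for every heavy cube, and it shows that an inactive class $j$ has $a_j\le4r$. So some class $i$ has $1-a_i\le4(K-1)r$. Using $\|a-e_i\|\le\sqrt2(1-a_i)$ and Eq. (5), we obtain
$$\|Lz-e_i\|\le6Kr\ \text{ for all }z\in Q,\qquad \mathbb E\big[\|e_y-F\|\,\big|\,Q\big]\le12Kr. \tag{6}$$
Let $b_r$ be the probability that $z(x)$ lies in no heavy cube of radius $r$. By Eq. (3) and Cauchy–Schwarz,
$$\Gamma\le\mathbb E\|e_y-F\|\le12Kr+\sqrt{b_r}. \tag{7}$$

**A coarse level makes $L$ invertible.** Take the level with $\pi/(96K)<r\le\pi/(48K)$. The ball of radius $6\sqrt K/\pi$ around the origin lies inside the box. By Eq. (2), it misses probability at most $\pi^2/36$. It meets $(K/\pi)^{O(K)}=\pi^{-O(K)}$ cubes of this level. For large $C_0$, we thus have $b_r\le\pi^2/16$, and Eq. (7) gives $\Gamma\le\pi/2$. By Eq. (2), $\|L^{-1}\|\le\sqrt{2/\pi}$.

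**The finest level makes the gap small.** By Eq. (6), every heavy cube of radius $r$ now lies within distance $6Kr\sqrt{2/\pi}$ of one of the $K$ points $L^{-1}e_i$. Each level therefore has only $\pi^{-O(K)}$ heavy cubes, however small its radius is.

Consider a point of the box that lies in no heavy cube of the finest level. The largest light cube containing it is a top-level cube or one of the $2^K$ children of a heavy cube. There are at most $\ell\,\pi^{-O(K)}$ such cubes. For large $C_0$,
$$b_{r_{\min}}\le K/R^2+\ell\,\pi^{-O(K)}\beta\le\delta^2/4.$$
Eq. (7) then gives $\Gamma\le\delta$, as required. ∎

Intuitively, dividing by $F_i$ makes class $i$ look like the whole cube. Two separated classes cannot both look like the same distribution. The monomials allow this division for every possible read-out $L$ at once.

## 6. Classes with a margin under label noise

The exponential dependence on $K$ comes from the cubes. With a margin, polynomial weights of logarithmic degree can replace them.

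**Definition 7.** The classes have *margin* $\gamma\in(0,1]$ if $\|x\|\le1$ and, for all $i\ne j$, some unit vector $w$ has $w\cdot x\ge\gamma$ on class $i$ and $w\cdot x\le-\gamma$ on class $j$.

We need one fact about polynomials in two variables, which is proved in Section A.2.

**Proposition 6.** *Let $\mu$ be a measure of mass at most $1$. Let $s\in[-1,1]$ and $v\in[\gamma,1]$ be functions with $\int|s|\,d\mu\ge\theta$, where $0<\theta\le1/3$. Put $\Lambda=\ln(1/(\theta\gamma))$. Then some polynomial $P(s,v)$ of degree $O(\Lambda)$, with $\|P\|_1\le e^{O(\Lambda^2)}$, satisfies*
$$\int sP^2\,d\mu\le-1\qquad\text{or}\qquad\int vsP^2\,d\mu\ge1.$$

**Proposition 7.** *Classes with a known margin $\gamma$ in $\mathbb R^d$ can be recovered in time $N^{O(\log N)}$, where $N=d/(\gamma\epsilon\sigma\pi)$.*

*Proof.* Put $R=4\sqrt K/\delta$, $\chi=1[\|z\|\le R]$ and $\theta=(\delta/(4K^2R))^2$. Then $\Lambda=O(\log N)$. For a large constant $C_1$, mine all products of $\chi$ with a monomial in $(x,z/R)$ of degree at most $C_1\log N$. Set $\tau=N^{-C_1\log N}$. By Proposition 3, it suffices to show that $\Gamma\le\delta$ if all these features have residuals of norm at most $\tau$.

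Fix $i\ne j$. The function $f_i=F_i/R$ is a linear form in $z/R$ with $\|f_i\|_1\le\sqrt K$, and $|f_i|\le1$ where $\chi=1$. Since $f_jF_i=f_iF_j$,
$$1_if_j-1_jf_i=f_j(1_i-F_i)-f_i(1_j-F_j).$$
For every polynomial $q$ in $(x,z/R)$ of degree at most $C_1\log N-1$, it follows that
$$\big|\mathbb E[\chi\,q\,(1_if_j-1_jf_i)]\big|\le2\sqrt K\,\|q\|_1\,\tau. \tag{8}$$

Let $s=f_if_j$, let $v=w\cdot x$ be the separator of classes $i$ and $j$, and let $\mu=\chi1_iD$. Suppose that $\int|s|\,d\mu\ge\theta$, and take $P$ from Proposition 6. As a polynomial in $(x,z/R)$, it has degree $O(\log N)$ and coefficient norm $N^{O(\log N)}$, with constants independent of $C_1$.

Apply Eq. (8) to $q=f_iP^2$ and to $q=vf_iP^2$. For large $C_1$, its right side is at most $1/2$. Since $v<0$ on class $j$,
$$\int sP^2d\mu\ge\mathbb E[\chi1_jf_i^2P^2]-\tfrac12\ge-\tfrac12,\qquad \int vsP^2d\mu\le\mathbb E[\chi1_jvf_i^2P^2]+\tfrac12\le\tfrac12 .$$
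This contradicts Proposition 6, so $\int|s|\,d\mu<\theta$.

Eq. (8) with $q=f_i$ now gives $\mathbb E[\chi1_jf_i^2]\le\theta+2K\tau\le2\theta$. Hence $|\mathbb E[\chi1_jF_i]|\le R\sqrt{2\theta}$ for all $i\ne j$. Using also the feature $\chi$,
$$\mathbb E[\chi(1-F_y)]=\sum_i\mathbb E[\chi(1_i-F_i)]+\sum_{i\ne j}\mathbb E[\chi1_jF_i]\le K\tau+K^2R\sqrt{2\theta}\le\frac\delta2.$$
By Eqs. (2) and (3) and Cauchy–Schwarz, the event $\chi=0$ contributes at most $\sqrt K/R=\delta/4$ to $\mathbb E[1-F_y]$. Thus $\Gamma\le\delta$. ∎

## 7. Pairs from two different views

In Eq. (1), $G$ is positive definite because both samples pass through the same noise. In general co-training, the members of a pair are independent given the class, but may have different distributions. We show that this is harder, even when $G$ is symmetric and perfectly conditioned.

**Proposition 8.** *Let $k\ge2$ be even, $K=2^k$, and $d=kn$ with $n\ge2$. There is a family of pair distributions on $\{0,1\}^d$ such that:*

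1. *Both marginals are uniform, the classes are balanced, and single coordinates separate them pairwise.*
2. *The two samples are independent given $y(x)$. The identity in Eq. (1) holds with $t=1$ and a symmetric $G$ whose eigenvalues are $\pm K$.*
3. *If an algorithm reaches error below $1/4$ with probability $1/2$ on every member, using $q$ statistical queries on pairs with tolerance $\tau$, then $q/\tau^2\ge n^{k/40}/(4K^2)$.*

*Proof.* Write $|u|$ for the Hamming weight. We first find an invertible matrix $\Pi_0$ of order $k/2$ over $\mathbb F_2$ with $|u|+|\Pi_0^\top u|\ge k/20$ for all $u\ne0$. By the entropy bound, at most $2^{0.29k}$ pairs $(u,u')$ have total weight below $k/20$. For $u\ne0$, a random invertible matrix satisfies $\Pi_0^\top u=u'$ with probability at most $1/(2^{k/2}-1)$. A union bound shows that $\Pi_0$ exists. The matrix
$$\Pi=\begin{pmatrix}0&\Pi_0\\ \Pi_0^{-1}&0\end{pmatrix}$$
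is an involution and satisfies the same weight bound.

Split the coordinates into $k$ blocks of size $n$, and let $S$ select one coordinate from each block. Set $y(x)=x_S$, and draw $(x,x')$ uniformly subject to $x'_S=\Pi x_S$. Then $G$ is $K$ times a symmetric permutation matrix, and the first two claims follow.

Relative to the uniform distribution on pairs, the density is
$$\sum_{u\in\mathbb F_2^k}(-1)^{u\cdot x'_S+(\Pi^\top u)\cdot x_S}.$$
Choose $S$ uniformly. For each $u\ne0$, the corresponding character involves at least $k/40$ blocks, so it is uniform over at least $n^{k/40}$ distinct characters. Consider the difference between the expectation of a fixed query and its expectation under the uniform distribution. By Parseval and Cauchy–Schwarz, its mean square over $S$ is at most $K^2n^{-k/40}$.

Fix the coins of the algorithm, and let the oracle return the uniform expectation whenever that is legal. Except with probability $qK^2n^{-k/40}/\tau^2$ over $S$, the algorithm outputs one fixed classifier. If $S\ne S'$, any function of $x_S$ equals $x_{S'}$ with probability at most $1/2$. The fixed classifier therefore has error below $1/4$ for at most one $S$. The success probability is at most $n^{-k}+qK^2n^{-k/40}/\tau^2$, and $n^{-k}\le1/4$. ∎

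The exponent of $d$ must thus grow with $K$. The algorithm of Section 4 is of the type covered here: it reads pairs only through expectations, and single samples reveal nothing about $S$. The bound does not apply to algorithms outside the SQ model.

## 8. Discussion

The results have three consequences for learning from unreliable pairs.

**No initialization is required.** The algorithm starts from constant features. It needs no weak predictor, no labeled example and no rank condition on the class means. Labels serve only to name the clusters afterwards.

**The noise does not have to be estimated.** Samples with noisy class labels can be grouped into labeled pairs. Proposition 5 therefore also learns the partition of a multi-class linear classifier under an unknown invertible noise matrix. For uniform noise, the threshold $1-1/K$ cannot be included, since at that rate the pairs carry no information about the labels.

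**Symmetric pair construction matters.** Proposition 2 uses the positivity of $G$ to ensure that every feature correlated with the labels shows up in the pair statistics. Proposition 8 shows that invertibility is not a substitute.

## 9. Conclusion

We have shown that any fixed number of linearly separable classes can be recovered from noisy pairs in polynomial time, under every distribution. The degree of the polynomial does not depend on the number of classes. The output is a nearest-anchor rule in a learned embedding and need not be a linear classifier. We have not obtained a running time polynomial in $K$. Our bound is exponential in $K$ in general and quasi-polynomial with a margin, and whether it can be made polynomial remains open. Noise that depends on the sample is another natural direction.

## A. Supplementary Material

### A.1. Proof of Proposition 4 (Section 5.1)

**SQ learnable families.** Run the learner for at most $T_0$ steps. Answer each query $q(x,b)$, where $b=\pm1$ is the label, with a fresh estimate of $\frac12\mathbb E_\nu[q(x,1)+q(x,-1)]$. Use enough samples that all estimates are within $\tau_0/2$ with probability $5/6$. List all functions $q(\cdot,\pm1)$, and the final $\pm1$-valued hypothesis if there is one.

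Consider the labeled distribution with $b$ uniform and $x\sim\nu_b$. It is consistent with a member of $\mathcal C$. Define a legal oracle for it that returns our answer when that is within $\tau_0$ of the truth, and the exact value otherwise. With this oracle and the same coins, the learner succeeds with probability at least $2/3$. So with probability at least $1/2$, it succeeds and all our estimates are accurate.

On this event, suppose that no query function is a witness. Then all our answers are legal and the two runs coincide. The hypothesis $h$ has error at most $1/4$, which means $\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h\ge1$. Hence $h$ is a witness.

**Halfspaces.** Append a constant coordinate and let $d$ denote the new dimension. All points are now nonzero. After exchanging $\nu_+$ and $\nu_-$ if necessary, some linear form is nonnegative under $\nu_+$ and negative under $\nu_-$.

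We use the approximate Forster transform of [25, Theorem 1.5]. Given $n$ nonzero points in $\mathbb R^d$, it runs in strongly polynomial time and, with high probability, returns one of the following:

- an invertible map $A$ such that the unit vectors $Ax/\|Ax\|$ have empirical second moment at least $I/(2d)$;
- a proper subspace $V$ containing more than $n\dim(V)/d$ of the points.

Draw $n=O(d^4)$ points from $\nu$, rescaling repeated points to make them distinct. Apply the transform, and recurse on the subspace in the second case. This gives a subspace $V$ of some dimension $k$ containing at least a $k/d$ fraction of the sample, together with a transform $A:V\to\mathbb R^k$ for those points. Let $u(x)=Ax/\|Ax\|$ on $V$ and $u(x)=0$ elsewhere. For every unit vector $w$, the empirical mean of $(w\cdot u)^2$ is at least $1/(2d)$.

The sets $\{x\in V:(w\cdot Ax)^2>\theta\|Ax\|^2\}$ are defined by two quadratic inequalities, so they form a family of VC dimension $O(d^2)$. Apply uniform convergence and integrate over $\theta\in[0,1]$. With overall probability at least $1/2$, we get $\mathbb E_\nu(w\cdot u)^2\ge1/(4d)$ for all unit $w$.

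List all $u_a$ and $u_au_b$, and set $\alpha=1/(16d^2)$. Suppose that there is no witness. Then, for all unit $w$,
$$\mathbb E_{\nu_\pm}(w\cdot u)^2\ge\frac1{4d}-d\alpha\ge\frac1{8d}.$$
In particular $\nu_-(V)>0$, so the separating form does not vanish on $V$. Some unit vector $w$ therefore has $w\cdot u\ge0$ under $\nu_+$ and $w\cdot u\le0$ under $\nu_-$. Since $|w\cdot u|\le1$,
$$\mathbb E_{\nu_+}[w\cdot u]-\mathbb E_{\nu_-}[w\cdot u]\ge\frac1{4d}>2\sqrt d\,\alpha.$$
Some $u_a$ is then a witness, a contradiction. ∎

### A.2. Proof of Proposition 6 (Section 6)

We look for a monomial weight under which $|s|$ and $v$ are both nearly constant. Remove the set $\{s=0\}$, which changes none of the integrals in the statement. Let $c=10^{-3}$, and let $n$ be the least even integer with $n\ge4\Lambda/c$. For even integers $a,b\ge0$, put
$$\psi(a,b)=\ln\int s^av^b\,d\mu\le0.$$
Hölder's inequality gives $\psi(n,n)\ge n\ln\int|s|v\,d\mu\ge-n\Lambda$.

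Choose $(a,b)$ to maximize $\psi(a,b)-c(a-n)^2-c(b-n)^2$. Comparison with $(n,n)$ gives
$$\psi(a,b)\ge-n\Lambda,\qquad|a-n|\le n/2,\qquad|b-n|\le n/2.$$
Let $\mathbb E_*$ denote expectation under the probability measure proportional to $s^av^b\mu$, and set
$$Z=s\,e^{-2c(a-n)},\qquad W=v\,e^{-2c(b-n)}.$$
Comparison with $(a+k,b)$ and $(a,b+k)$ gives
$$\mathbb E_*Z^k\le e^{ck^2},\qquad\mathbb E_*W^k\le e^{ck^2}\qquad\text{for }k\in\{-2,2,4,6\}.$$
By Jensen's inequality, the case $k=-2$ yields $\mathbb E_*Z^2\ge e^{-4c}$ and $\mathbb E_*W\ge e^{-2c}$. Therefore
$$\mathbb E_*(1-W)^2\le1-2e^{-2c}+e^{4c}\le0.01,\qquad \big(\mathbb E_*[Z^2(1+Z)^4]\big)^{1/2}\le4e^{18c}\le4.1 .$$
By Cauchy–Schwarz,
$$\mathbb E_*[WZ(1+Z)^2]-\mathbb E_*[Z(1-Z)^2]=4\,\mathbb E_*Z^2-\mathbb E_*[(1-W)Z(1+Z)^2]>2.$$
Hence $\mathbb E_*[Z(1-Z)^2]\le-1$ or $\mathbb E_*[WZ(1+Z)^2]\ge1$.

In the first case, take $P=\kappa\,s^{a/2}v^{b/2}(1-Z)$ with $\kappa^2=e^{-\psi(a,b)-2c(a-n)}$. In the second, take $P=\kappa\,s^{a/2}v^{b/2}(1+Z)$ with $\kappa^2=e^{-\psi(a,b)-2c(a-n)-2c(b-n)}$. The integral in the statement then equals the corresponding expectation. In both cases, $P$ has degree at most $3n/2+1$ and $\|P\|_1\le e^{O(n\Lambda)}=e^{O(\Lambda^2)}$. ∎

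## References

[1] N. Le and J.-M. Odobez. Theoretical guarantees of deep embedding losses under label noise. arXiv:1812.02676, 2018.

[2] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[3] B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. NeurIPS, 2015.

[4] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.

[5] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. Journal of the ACM, 2010.

[6] A. Blum and Y. Mansour. Efficient co-training of linear separators under weak dependence. COLT, 2017.

[7] Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. ICLR, 2019.

[8] S. Wu et al. Multi-class classification from noisy-similarity-labeled data. arXiv:2002.06508, 2020.

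[9] H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. AISTATS, 2022.

[10] R. A. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 2019.

[11] A. Ritchie, R. A. Vandermeulen, and C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. NeurIPS, 2020.

[12] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[13] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.

[14] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[15] J. D. Lee, R. Gilad-Bachrach, and R. Caruana. Using multiple samples to learn mixture models. arXiv:1311.7184, 2013.

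[16] D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[17] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[18] K. Chaudhuri, S. Kakade, K. Livescu, and K. Sridharan. Multi-view clustering via canonical correlation analysis. ICML, 2009.

[19] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[20] P. Gopalan, M. P. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. COLT, 2022.

[21] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. STOC, 1996.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.

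[23] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[24] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706, 2021.

[25] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008, 2022.
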